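\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\kk}{\mathcal{K}}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Universal Consistency of Wasserstein Kernel Classifiers\\ at a Fixed Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel methods for documents, images and point clouds often use the features $\mu\mapsto\exp(-\lambda W_p^p(\mu,\nu))$, where $W_p$ is the Wasserstein distance and $\nu$ is a landmark measure. In dimension two and higher this kernel can be indefinite, and the theory of universal kernels does not say what its features can learn. We answer this question for measures on a compact subset of $\R^d$. For every $p\ge1$ and every fixed $\lambda>0$, the features span a space that is dense in probability under every law of the input, so they yield a universally consistent classifier. The landmarks can be confined to an arbitrarily small ball, which for $p=1$ is taken in $\R^{d+1}$. For $p=2$ the span is uniformly dense among all continuous functions of the measure. For other $p$, and for general twisted costs, we prove uniform density on compact classes of densities, on histograms and on point clouds. Finally, for $p=2$ and domains containing a segment, the support vector machine built from random landmarks is universally consistent if and only if their number of atoms is unbounded.

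\noindent Mathematics Subject Classification: 62H30, 41A30, 49Q22
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be compact, and let $\pp(\Omega)$ be the space of Borel probability measures on $\Omega$ with the weak topology. For a continuous cost $c\ge0$, put
\[
T_c(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c(x,y)\,d\pi(x,y),
\]
where $\Pi(\mu,\nu)$ is the set of transport plans from $\mu$ to $\nu$. The choice $c(x,y)=|x-y|^p$ gives $W_p^p$, the $p$-th power of the Wasserstein distance. The distance $W_1$ is a standard way to compare images~\cite{Rubner} and documents~\cite{Kusner}.

We consider binary classification from i.i.d.\ pairs $(\mu_i,Y_i)\in\pp(\Omega)\times\{-1,1\}$, $1\le i\le n$. The risk of a Borel function $f$ is $R(f)=\mathbb P(\sgn f(\mu)\ne Y)$, with $\sgn 0=1$. Its infimum over $f$ is the Bayes risk $R^*$.

\begin{Def}
A learning rule with output $f_n$ is \emph{universally consistent} on $\kk\subseteq\pp(\Omega)$ if $R(f_n)\to R^*$ almost surely for every law of $(\mu,Y)$ on $\kk\times\{-1,1\}$.
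\end{Def}

A common way to use the distance in a classifier is to exponentiate it~\cite{Zhang,DePlaen}. Fix $\lambda>0$ and a nonempty open set $U\subseteq\R^{d'}$, with $c$ defined on $\Omega\times U$. A \emph{landmark} is a finitely supported probability measure on $U$. Define
\[
\Phi_\nu(\mu)=e^{-\lambda T_c(\mu,\nu)},\qquad
\hh=\operatorname{span}\{\Phi_\nu:\nu\text{ is a landmark}\}.
\]
As in~\cite{D2KE,WME}, landmarks can be generated at random. We draw a positive integer $D$, then $D$ independent points from a distribution with full support in $U$, and take their empirical measure. This leads to two rules.
\begin{itemize}
\item The \emph{landmark classifier} draws i.i.d.\ landmarks $\nu_1,\nu_2,\dots$ independently of the data. It minimizes the number of training errors over rational combinations of $\Phi_{\nu_1},\dots,\Phi_{\nu_{N_n}}$, where $N_n\to\infty$ and $N_n\log n/n\to0$.
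\item The \emph{support vector machine} (SVM) uses the positive semidefinite kernel $\E_\nu[\Phi_\nu(\mu)\Phi_\nu(\mu')]$. It minimizes $n^{-1}\sum_i(1-Y_if(\mu_i))_++\gamma_n\|f\|^2$ over the reproducing kernel Hilbert space (RKHS), where $\gamma_n\to0$ and $n\gamma_n/\log n\to\infty$.
\end{itemize}

The estimation error of both rules is well understood. The difficulty is to show that $\hh$ is large. For the Gaussian kernel on $\R^d$ this is classical, but the Wasserstein kernel behaves differently. Take the four measures $\frac12(\delta_{u_j}+\delta_{-u_j})$, where $u_j$ is the planar unit vector at angle $j\pi/4$, $0\le j\le3$. Their Gram matrix for $e^{-\lambda W_2^2}$ is circulant and has the eigenvalue
\begin{equation}\label{eq:eigen}
1-2e^{-(2-\sqrt2)\lambda}+e^{-2\lambda}.
\end{equation}
This is negative for small $\lambda$ and vanishes at some $\lambda>0$. At that bandwidth, the four measures used as landmarks do not even span the functions on themselves.

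We show that there are no exceptional bandwidths once the atoms of the landmarks can move in an open set. No assumption is made on the law of the input, which may mix discrete, singular and absolutely continuous measures.

\subsection{Prior work}

Wu, Yen, Xu, Ravikumar and Witbrock~\cite{D2KE} introduced random landmark kernels for general distances, and the Word Mover's Embedding~\cite{WME} is the case of $W_1$. The analysis in~\cite{D2KE} bounds the estimation error and the random feature error. Smallness of the approximation error is left as a hypothesis, the first one in their Claim~1. To our knowledge it has remained open for Wasserstein distances in dimension $d\ge2$.

Universal kernels give consistent SVMs~\cite{Steinwart}, and Christmann and Steinwart~\cite{CS} constructed such kernels on $\pp(\Omega)$ from injective maps into a Hilbert space. Universality is known for Wasserstein kernels on the line~\cite{Bui}, for sliced Wasserstein kernels~\cite{Meunier}, and for kernels based on Sinkhorn potentials~\cite{Bachoc}. These results rely on a Hilbertian distance, and $W_1,W_2$ are not Hilbertian for $d\ge2$~\cite[Section 8.3]{PC}. Universally consistent rules of nearest prototype type exist on every separable metric space~\cite{HKSW}, but they give no information about $\hh$.

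If all bandwidths and all centers are allowed, uniform density of the features is equivalent to measures being determined by their values on balls. This property fails in some compact metric spaces~\cite{Davies}. It holds in separable Banach spaces~\cite{PT} and in spaces of strong negative type~\cite{Dubey}. Density at one prescribed bandwidth is a stronger property: balls determine measures on every finite space, including the one behind~\eqref{eq:eigen}.

Our proofs use landmarks that are stretched along a line. The resulting ordering of optimal plans is familiar from the Knothe limit of Carlier, Galichon and Santambrogio~\cite{CGS}, and is related to the nested transport of Chiappori, McCann and Pass~\cite{CMP}. The maximal correlations in Section~\ref{sec:gauss} are, up to sign and normalization, Busemann functions of Wasserstein space~\cite{Bonet}. The negative result uses the parity argument of Aspnes, Beigel, Furst and Rudich~\cite{ABFR}.

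\subsection{The main results}

Our first result applies to any cost that satisfies a twist condition at a single point.

\begin{Def}
The cost $c$ is \emph{twisted} if, for some $y_0\in U$, it extends to a $C^3$ function near $\Omega\times\{y_0\}$, and $g(x)=-\nabla_yc(x,y_0)$ satisfies $|g(x)-g(x')|\ge c_0|x-x'|$ on $\Omega$ for some $c_0>0$.
\end{Def}

The cost $|x-y|^p$ is twisted in each of the following cases.
\begin{itemize}
\item $p=2$ and $U\subseteq\R^d$ is arbitrary.
\item $p>1$ and $U\subseteq\R^d$ is not contained in $\Omega$. Take $y_0\notin\Omega$. Then $g(x)=p|x-y_0|^{p-2}(x-y_0)$ is a diffeomorphism away from $y_0$.
\item $p=1$ and $U\subseteq\R^{d+1}$ is arbitrary, with $\R^d$ identified with $\R^d\times\{0\}$. Take $y_0\notin\R^d$. Then $g$ maps $\R^d$ diffeomorphically onto an open hemisphere.
\item $p=1$, $\Omega$ is finite, $d\ge2$ and $U\subseteq\R^d$ is arbitrary. Take $y_0\notin\Omega$ on no line through two points of $\Omega$. This is the case of documents over a vocabulary.
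\end{itemize}
A squared Riemannian distance is also twisted if $\Omega$ lies in a normal chart about $y_0$, since there $g(x)=2x$.

\begin{Th}\label{th:prob}
Let $c$ be twisted and $\lambda>0$. For every probability measure $P$ on $\pp(\Omega)$, every Borel function $F:\pp(\Omega)\to\R$ and every $\varepsilon>0$, there is $f\in\hh$ with $P(|f-F|>\varepsilon)<\varepsilon$.
\end{Th}

For the two exponents most used in practice, the approximation can be made uniform on the whole space.

\begin{Th}\label{th:uniform}
Let $c(x,y)=|x-y|^p$ and $\lambda>0$. Then $\hh$ is dense in $C(\pp(\Omega))$ if either
\begin{enumerate}
\item[(a)] $p=2$ and $U$ is any nonempty open subset of $\R^d$, or
\item[(b)] $1\le p<2$ and $U=\R^{d+1}$.
\end{enumerate}
\end{Th}

In (a) the landmarks can be taken in $\pp(\Omega)$ itself whenever $\Omega$ has an interior point. For general costs we obtain uniform density in three standard models of data.

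\begin{Th}\label{th:classes}
Let $c$ be twisted and $\lambda>0$. Then $\hh$ is dense in $C(\kk)$ if
\begin{enumerate}
\item[(a)] $\kk\subset\pp(\Omega)$ is compact and its elements have densities with respect to one finite atomless measure, or
\item[(b)] $\Omega$ is finite and $\kk=\pp(\Omega)$, or
\item[(c)] $\kk=\{N^{-1}\sum_{k=1}^N\delta_{x_k}:x_k\in\Omega\}$ for some $N$.
\end{enumerate}
\end{Th}

\begin{Cor}\label{cor:cons}
Suppose that the landmark size $D$ has unbounded support. Then the landmark classifier is universally consistent on $\pp(\Omega)$ for every twisted cost. The SVM is universally consistent on $\pp(\Omega)$ in the cases of Theorem~\ref{th:uniform}, and on $\kk$ in the cases of Theorem~\ref{th:classes}.
\end{Cor}

Implementations bound $D$ to save computation~\cite{WME}. Our last result shows that, for $p=2$, neither additional landmarks nor a different radial profile can compensate for such a bound.

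\begin{Th}\label{th:neg}
Suppose that $\Omega$ contains a nondegenerate segment. For every $D_0\ge1$ and $\varepsilon>0$ there is a law with $R^*=0$ under which $R(f)\ge\frac12-\varepsilon$ for all $f$ in the pointwise closure of
\[
\operatorname{span}\{\psi(W_2(\cdot,\nu)):\psi:[0,\infty)\to\R,\ \nu\text{ has at most }D_0\text{ atoms}\}.
\]
Consequently, for $p=2$, each of the two rules is universally consistent on $\pp(\Omega)$ if and only if $D$ has unbounded support.
\end{Th}

Section~\ref{sec:prelim} collects the common tools and derives Corollary~\ref{cor:cons}. Theorems~\ref{th:prob}, \ref{th:uniform}, \ref{th:classes} and~\ref{th:neg} are proved in Sections~\ref{sec:prob}, \ref{sec:gauss}, \ref{sec:classes} and~\ref{sec:neg}, respectively.

\section{Notations}

All signed measures are finite and Borel. We write $|\rho|$ for the variation of $\rho$ and $\|\rho\|$ for its total variation norm. A measure $\rho$ \emph{annihilates} $f$ if $\int f\,d\rho=0$. A plan \emph{sends} $x$ to $y$ if $(x,y)$ lies in its support. The \emph{part of $\mu$ sent to $A$} is the first marginal of the plan restricted to $\Omega\times A$. The closed unit ball of $\R^d$ is $B$. The letter $C$ denotes constants that may change from line to line.

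\section{Preliminary results}\label{sec:prelim}

We use three standard facts. First, by the Hahn--Banach theorem, $\hh$ is dense in $C(\kk)$ if no nonzero signed measure on the compact set $\kk$ annihilates it. Second, by the monotone class theorem, a signed measure that annihilates a unital algebra of bounded measurable functions vanishes on the $\sigma$-algebra they generate. Third, a restriction of an optimal plan is optimal between its own marginals, and any two points of the support satisfy
\begin{equation}\label{eq:mono}
c(x,y)+c(x',y')\le c(x,y')+c(x',y);
\end{equation}
see~\cite[Theorems 4.6 and 5.10]{Villani}.

Let $g:\Omega\to\R^{d'}$ be continuous and injective. Given $e\ne0$ and $\mu\in\pp(\Omega)$, define
\[
\ell(x)=\ip{g(x)}{e},\qquad Q(a)=\inf\{q:\mu\{\ell\le q\}>a\}\quad(0<a<1).
\]
The quantile function $Q$ is nondecreasing and right-continuous, and $\mu\{\ell<Q(a)\}\le a\le\mu\{\ell\le Q(a)\}$. The \emph{lower part} of $\mu$ of mass $a$ is
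\[
\mu^a=\mu|_{\{\ell<Q(a)\}}+\vartheta\,\mu|_{\{\ell=Q(a)\}},
\]
with $\vartheta\in[0,1]$ chosen to give mass $a$. We set $\mu^0=0$ and $\mu^1=\mu$. The measures $\mu^a$ increase with $a$. Both $Q(a)$ and $\mu^a$ are Borel functions of $(\mu,a,e)$.

\begin{Def}
A measure $\mu$ is \emph{regular} for $e$ if $(\mu\otimes\mu)\{(x,x'):x\ne x',\ \ell(x)=\ell(x')\}=0$.
\end{Def}

The restriction of a regular measure to a level set of $\ell$ is a multiple of a Dirac mass. Any measure dominated by a multiple of a regular measure is regular.

\begin{Lemma}\label{lem:regular}
\begin{enumerate}
\item[(a)] Let $\rho$ be a signed measure on $\pp(\Omega)$. For almost every $e$, $|\rho|$-almost every $\mu$ is regular.
\item[(b)] Let $\mu$ be regular, let $0\le\eta\le\mu$ have mass $a\in(0,1)$, and let $\delta\ge0$. If $\eta$ is concentrated on $\{\ell\le Q(a)+\delta\}$ and $\mu-\eta$ on $\{\ell\ge Q(a)-\delta\}$, then
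\[
\|\eta-\mu^a\|\le2\mu\{0<|\ell-Q(a)|\le\delta\}.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
For $x\ne x'$, the vectors $e$ with $\ell(x)=\ell(x')$ lie in a hyperplane. Fubini's theorem gives (a).

In (b), the two measures agree outside the strip $\{|\ell-Q(a)|\le\delta\}$. On $\{0<|\ell-Q(a)|\le\delta\}$ we have $|\eta-\mu^a|\le\mu$. On $\{\ell=Q(a)\}$ both measures are multiples of the same Dirac mass. Their total masses are equal, so their difference there is at most the variation elsewhere.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}, given Theorems~\ref{th:prob}--\ref{th:classes}]
Fix a landmark $\nu$ and $\varepsilon>0$. If $D$ is large and the random points fall near the atoms of $\nu$ in nearly the right proportions, then the random landmark $\nu'$ satisfies $\|\Phi_{\nu'}-\Phi_\nu\|_\infty<\varepsilon$. This event has positive probability, so almost surely it occurs for some $\nu_i$. Moreover, the conditional mean of $\Phi_{\nu'}$ on this event belongs to the RKHS, which consists of the functions $\E[a(\nu')\Phi_{\nu'}]$ with $a$ square integrable. Hence every element of $\hh$ can be approximated uniformly by the functions available to either rule.

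For the landmark classifier, apply Theorem~\ref{th:prob} to a Bayes classifier with values $\pm1$. It follows that the best risk in the class tends to $R^*$ almost surely. The class has VC dimension at most $N_n$. Empirical and true risks therefore differ by more than $\varepsilon$ somewhere on it with probability at most $8(n+1)^{N_n}e^{-n\varepsilon^2/32}$~\cite[Chapters 12 and 13]{DGL}. This is summable, which proves consistency.

The SVM solution has norm at most $A_n=\gamma_n^{-1/2}$, and the kernel is bounded by one. On this ball, the largest difference between empirical and true hinge risks has expectation $O(A_n/\sqrt n)$~\cite{BM}. Changing one observation changes it by at most $(1+A_n)/n$, so it tends to zero almost surely by McDiarmid's inequality. Thus the hinge risk tends to its infimum over the RKHS. By uniform density, and density of continuous functions in $L^1$, this is the infimum over all measurable functions. Finally, $R(f)-R^*$ is at most the excess hinge risk~\cite{BJM}.
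\end{proof}

\section{The features are dense in probability for every twisted cost}\label{sec:prob}

We construct a landmark with $m$ movable parts whose effects on the transport cost are exactly additive. Exponentiation then turns a finite difference of features into a product of $m$ local measurements of $\mu$.

Replacing $c$ by $\lambda c$ and translating $U$, we assume $\lambda=1$ and $y_0=0$. We write $T=T_c$ and use the notation of Section~\ref{sec:prelim} with $g=-\nabla_yc(\cdot,0)$ and $|e|=1$.

\subsection{A chain of cells}

Fix $m\ge1$, unit vectors $u_1,\dots,u_m$, fractions $\theta_1,\dots,\theta_m\in(0,1)$, and levels $0<\alpha_1<\dots<\alpha_m<1$. For small $w>0$, the numbers
\[
a_{4j-3}=\alpha_j-w,\quad a_{4j-2}=\alpha_j,\quad a_{4j-1}=\alpha_j+w,\quad a_{4j}=\alpha_j+2w,
\]
together with $a_0=0$ and $a_{4m+1}=1$, are strictly increasing. For small $t>0$ and $s\in\{0,1\}^m$, define a landmark $\nu_s$ made of \emph{cells} $i=0,\dots,4m$. Cell $i$ has mass $a_{i+1}-a_i$ and lies near $z_i=it^2e$.
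\begin{itemize}
\item Cell $4j$ is a \emph{buffer}: a single atom at $z_{4j}$.
\item Each odd cell $i$ is a \emph{guard}: it is uniform on the $2d'$ points $z_i\pm2\sqrt{d'}\,t^3v$, where $v$ runs through the standard basis.
\item Cell $i=4j-2$ is the $j$-th \emph{probe}: $(1-\theta_j)w\,\delta_{z_i}+\theta_jw\,\delta_{z_i+s_jt^3u_j}$.
\end{itemize}

In this section $C$ depends only on $c$, $\Omega$ and $m$. All atoms lie within $Ct^2$ of the origin. For any two such points $y,y'$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|c(x,y)-c(x,y')+\ip{g(x)}{y-y'}|\le Ct^2|y-y'|.
\end{equation}
Near the origin, the Hessian of $c(x,\cdot)-c(x',\cdot)$ has norm at most $C|x-x'|\le C|g(x)-g(x')|$. Therefore~\eqref{eq:mono} implies
\begin{equation}\label{eq:almost}
\ip{g(x)-g(x')}{y-y'}\ge-Ct^2|g(x)-g(x')|\,|y-y'|
\end{equation}
whenever an optimal plan from $\mu$ to $\nu_s$ sends $x$ to $y$ and $x'$ to $y'$.

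\begin{Lemma}\label{lem:order}
There is a constant $C_1$ such that the following holds for all small $t$, every $\mu$ and $s$, every optimal plan, and $1\le i\le4m$. The part $\eta$ of $\mu$ sent to cells $0,\dots,i-1$ is concentrated on $\{\ell\le Q(a_i)+C_1t\}$, and $\mu-\eta$ is concentrated on $\{\ell\ge Q(a_i)-C_1t\}$. If $\mu$ is regular, then
\begin{equation}\label{eq:tv}
\|\eta-\mu^{a_i}\|\le2\mu\{0<|\ell-Q(a_i)|\le C_1t\}\longrightarrow0\qquad(t\to0).
\end{equation}
\end{Lemma}

\begin{proof}
If $y$ is in an earlier cell than $y'$, then $y'-y$ is a positive multiple of $e+O(t)$. By~\eqref{eq:almost}, points $x,x'$ sent to them satisfy $\ell(x)\le\ell(x')+C_1t$.

Suppose that $\eta$ charges $\{\ell>Q(a_i)+C_1t\}$. Then $\mu-\eta$ is concentrated on $\{\ell>Q(a_i)\}$. So $\eta$ also contains all of $\mu|_{\{\ell\le Q(a_i)\}}$, and its mass exceeds $a_i$, a contradiction. The claim about $\mu-\eta$ is symmetric, and~\eqref{eq:tv} follows from Lemma~\ref{lem:regular}(b).
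\end{proof}

\subsection{Exact additivity}

Call $\mu$ \emph{additive}, for given $\alpha,w,t$, if
\[
T(\mu,\nu_s)=T(\mu,\nu_0)+\sum_{j=1}^ms_j\Delta_j(\mu)\qquad\text{for all }s\in\{0,1\}^m.
\]
Here $\Delta_j(\mu)$ is the change in cost when only probe $j$ is moved. Call a buffer $i=4j$, $1\le j<m$, \emph{wide} if $Q(a_{i+1})-Q(a_i)>2C_1t$.

\begin{Lemma}\label{lem:add}
\begin{enumerate}
\item[(a)] If all $m-1$ interior buffers are wide, then $\mu$ is additive.
\item[(b)] Let $\mu$ be regular, and suppose that no $\alpha_j$ is an endpoint of a maximal nondegenerate interval on which $Q$ is constant. Then, for each sufficiently small $w$, $\mu$ is additive for all sufficiently small $t$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For a wide buffer $i$, let $\tau$ be the midpoint of $[Q(a_i),Q(a_{i+1})]$. By Lemma~\ref{lem:order}, earlier cells receive mass only from $\{\ell<\tau\}$, and later cells only from $\{\ell>\tau\}$. The buffer therefore receives mass $\mu\{\ell\le\tau\}-a_i$ from $\{\ell\le\tau\}$, whatever the value of $s$.

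The thresholds of the wide buffers divide $\Omega$ into slabs that do not depend on $s$. Every optimal plan sends each slab to the cells between the corresponding buffers and to fixed amounts of those buffers. Thus $T(\mu,\nu_s)$ is a sum of optimal costs, one for each slab, and each depends only on the probes served by that slab. This proves (a).

For (b), call probe $j$ \emph{atomic} if $Q$ is constant near $\alpha_j$. Otherwise, by hypothesis, $Q$ is nonconstant on every open interval with endpoint $\alpha_j$. Choose $w$ so small that $Q$ is constant on $[\alpha_j-w,\alpha_j+2w]$ for atomic $j$, and that $Q(a_{4j+1})>Q(a_{4j})$ whenever $1\le j<m$ and one of the probes $j,j+1$ is not atomic. For small $t$, each slab then serves either one probe or only atomic probes.

Let probe $j$ be atomic. By regularity, $\mu^{\alpha_j+2w}-\mu^{\alpha_j-w}=3w\delta_{x_j}$ for some point $x_j$. By~\eqref{eq:tv}, the part of $\mu$ sent to either neighboring guard tends to $w\delta_{x_j}$ in total variation. Each guard atom has mass $w/(2d')$. Hence, for small $t$, every optimal plan sends $x_j$ to every atom of both guards.

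Suppose that the plan sends some $x\ne x_j$ to an atom $y$ of the probe. Let $v$ be the unit vector in the direction of $g(x)-g(x_j)$. One of the guards $i=4j-2\pm1$ has $\ip{v}{z_i-z_{4j-2}}\ge0$, and one of its atoms $y'$ has $\ip{v}{y'-z_i}\ge2t^3$. Then $\ip{v}{y-y'}\le-t^3$, whereas~\eqref{eq:almost} gives $\ip{v}{y-y'}\ge-Ct^4$. This is impossible for small $t$.

So an atomic probe receives exactly $w\delta_{x_j}$, at a cost that depends only on $s_j$. In a slab that serves only atomic probes, the rest of the plan has marginals independent of $s$. This proves (b).
\end{proof}

\subsection{Products of local measurements}

For a finite measure $\kappa\ge0$ on $\Omega$, define
\[
S_{u,\theta}(\kappa)=\max\Big\{\int\ip{g}{u}\,d\kappa':0\le\kappa'\le\kappa,\ \kappa'(\Omega)=\theta\kappa(\Omega)\Big\}.
\]
This is positively homogeneous in $\kappa$. For a probability measure it is the integral over $(1-\theta,1)$ of the quantile function of $\ip gu$, so it is continuous in $(\kappa,u,\theta)$. Put $h=\Phi_{\delta_0}>0$ and $\kappa_{a,w}=(\mu^{a+w}-\mu^a)/w$, and define
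\[
f_{\alpha,w,t}=\frac1{(wt^3)^m}\sum_{s\in\{0,1\}^m}(-1)^{m-\sum_js_j}\Phi_{\nu_s}\in\hh,\qquad
G_{\alpha,w}(\mu)=h(\mu)\prod_{j=1}^mS_{u_j,\theta_j}(\kappa_{\alpha_j,w}).
\]

\begin{Lemma}\label{lem:limit}
Fix $\alpha$ and $w$. The values $f_{\alpha,w,t}(\mu)$ are bounded uniformly over small $t$ and additive $\mu$. If $\mu$ is regular and is additive for all small $t$, then $f_{\alpha,w,t}(\mu)\to G_{\alpha,w}(\mu)$ as $t\to0$.
\end{Lemma}

\begin{proof}
Let $\kappa$ and $\tilde\kappa$ be the parts of $\mu$ sent to probe $j$ by optimal plans before and after this probe alone is moved. In the first plan, reroute the best fraction $\theta_j$ of $\kappa$ to the displaced atom. In the second, move the displaced atom back. These two comparisons and~\eqref{eq:taylor} give
\[
S_{u_j,\theta_j}(\kappa)-Ct^2\le-\Delta_j(\mu)/t^3\le S_{u_j,\theta_j}(\tilde\kappa)+Ct^2.
\]
In particular $|\Delta_j|\le Ct^3$. If $\mu$ is regular, both $\kappa$ and $\tilde\kappa$ tend to $w\kappa_{\alpha_j,w}$ by~\eqref{eq:tv}. For additive $\mu$ we have
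\[
f_{\alpha,w,t}(\mu)=\Phi_{\nu_0}(\mu)\prod_{j=1}^m\frac{e^{-\Delta_j(\mu)}-1}{wt^3}.
\]
Since $\Phi_{\nu_0}\to h$ uniformly, both claims follow.
\end{proof}

From now on $w$ and $t$ tend to zero through reciprocals of integers. For $\psi\in C(\Omega)$, the function $a\mapsto\int\psi\,d\mu^a$ is Lipschitz. Differentiating it for a countable dense set of $\psi$ shows that, for almost every $a$, $\kappa_{a,w}$ converges weakly to a probability measure $\kappa_a$, and that
\begin{equation}\label{eq:disint}
\mu=\int_0^1\kappa_a\,da.
\end{equation}
Define the bounded Borel functions
\[
Z_{u,\theta}(\mu,a)=\limsup_{w\to0}S_{u,\theta}(\kappa_{a,w}),\qquad
G_\alpha(\mu)=h(\mu)\prod_{j=1}^mZ_{u_j,\theta_j}(\mu,\alpha_j).
\]
For each $\mu$ and almost every $\alpha$ we have $G_{\alpha,w}(\mu)\to G_\alpha(\mu)$. These functions are bounded uniformly in $w$.

\begin{Lemma}\label{lem:complete}
Let $\rho$ be a signed measure on $\pp(\Omega)$ that annihilates $h$. Suppose that, for every choice of $m$ and $(u_j,\theta_j)_{j\le m}$, it annihilates $G_\alpha$ for almost every $\alpha$. Then $\rho=0$.
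\end{Lemma}

\begin{proof}
By permuting the factors, the hypothesis holds for almost every $\alpha\in(0,1)^m$, ordered or not. Integrating over boxes shows that $h\rho$ annihilates the unital algebra generated by the functions
\[
\mu\longmapsto\int_0^bZ_{u,\theta}(\mu,a)\,da,
\]
where $u$, $\theta$ and $b$ range over countable dense sets.

These functions separate points. Indeed, their values determine $S_{u,\theta}(\kappa_a)$ for almost every $a$ and all $u,\theta$. This determines all one-dimensional projections of the image of $\kappa_a$ under $g$. By the Cram\'er--Wold theorem and injectivity of $g$, it determines $\kappa_a$, and hence $\mu$ by~\eqref{eq:disint}.

A countable separating family of Borel functions on a Polish space generates the Borel $\sigma$-algebra~\cite[Corollary 15.2]{Kechris}. Thus $h\rho=0$, and so $\rho=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prob}]
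Choose $e$ such that $P$-almost every $\mu$ is regular. For a given $\mu$, Lemma~\ref{lem:add}(b) excludes only countably many levels. By Lemma~\ref{lem:limit} and Fubini's theorem, for almost every $\alpha$,
\[
\lim_{w\to0}\ \limsup_{t\to0}|f_{\alpha,w,t}-G_\alpha|=0\qquad P\text{-almost surely}.
\]
Choosing first $w$ and then $t$, we see that $G_\alpha$ belongs to the closure $\mathcal C$ of $\hh$ under convergence in probability. Also $h\in\hh$.

The space $\mathcal C\cap L^2(P)$ is closed in $L^2(P)$. If $F$ is orthogonal to it, then Lemma~\ref{lem:complete} applies to $\rho=FP$, so $F=0$. Hence $\mathcal C$ contains $L^2(P)$. By truncation it contains every Borel function.
\end{proof}

\section{The Gaussian Wasserstein kernel is universal on $\pp(\Omega)$}\label{sec:gauss}

The functions $f_{\alpha,w,t}$ can be very large on measures that are not additive, such as those concentrated near a level set of $\ell$. Uniform density therefore needs a different argument. For the quadratic cost we show that the contribution of these measures cancels.

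In this section $g(x)=x$. For a measure $\mu$ on $B$ and a finitely supported measure $\nu$ on $\R^d$ of the same mass, the \emph{maximal correlation} is
\[
M(\mu,\nu)=\max_{\pi\in\Pi(\mu,\nu)}\int\ip xy\,d\pi(x,y).
\]
It is weakly continuous in $\mu$. When $\nu$ lies on the line $\R e$, it is attained by the plan that is monotone in $\ell$.

\begin{Def}
A signed measure $\rho$ on $\pp(B)$ is \emph{invisible} if it annihilates $M(\cdot,\nu)^k$ for every integer $k\ge0$ and every finitely supported probability measure $\nu$ on $\R^d$.
\end{Def}

\subsection{Cutting preserves invisibility}

Let $\ff_b$ be the $\sigma$-algebra on $\pp(B)$ generated by the quantiles $Q(a)$, $b\le a<1$. By right-continuity, it is also generated by the integrals $\int_a^1Q$, $b\le a<1$.

\begin{Lemma}\label{lem:cut}
Let $\rho$ be invisible, and let $e$ be a unit vector for which $|\rho|$-almost every $\mu$ is regular. Then
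\[
\int M(\mu^b,\sigma)^l\,F(\mu)\,d\rho(\mu)=0
\]
for every integer $l\ge0$, every $b\in(0,1)$, every finitely supported $\sigma$ of mass $b$, and every bounded $\ff_b$-measurable $F$.
\end{Lemma}

\begin{proof}
We use induction on $l$. Assume the statement for all smaller exponents and all $b,\sigma,F$; for $l=0$ nothing is assumed. Fix $b$ and $\sigma$, with $\sigma$ supported in $rB$, $r\ge1$. It suffices to prove
\begin{equation}\label{eq:goal}
\int M(\mu^b,\sigma)^l\Big(\int_b^1\varphi Q\Big)^jd\rho=0
\end{equation}
for every integer $j\ge0$ and every nondecreasing step function $\varphi\ge1$ on $(b,1)$. Indeed, take $\varphi=\sum_ic_i\mathbf 1_{(b_i,1)}$ with $b_0=b$, $c_0\ge1$ and $c_i\ge0$. Comparing coefficients of the $c_i$ gives the statement for every monomial $F$ in the integrals $\int_{b_i}^1Q$. The monotone class theorem then gives it for all $F$.

Fix $j$ and $\varphi$, and put $k=l+j$. For $L>r$ and $b\le\beta\le1$, define
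\[
\sigma_\beta=\sigma+\int_b^\beta\delta_{L\varphi(a)e}\,da,\qquad
X_\beta(\mu)=M(\mu^\beta,\sigma_\beta)+L\int_\beta^1\varphi Q.
\]
We call $\sigma_\beta-\sigma$ the \emph{line part}. Gluing plans shows that $X_\beta$ is nondecreasing in $\beta$. Since $X_1=M(\mu,\sigma_1)$, the measure $\rho$ annihilates $X_1^k$. We will compare $X_b^k$ with $X_1^k$. Constants below may depend on $r,\varphi,k,\|\rho\|$, but not on $L$, $\beta$ or $\mu$.

\medskip\noindent\emph{Step 1: the total increment is small.}
Let $E_L=X_1-X_b$. We claim that
\begin{equation}\label{eq:defect}
0\le E_L\le2r,\qquad E_L(\mu)\to0\ \text{ as }L\to\infty\text{ for regular }\mu.
\end{equation}
Let $\eta$ be the part of $\mu$ sent to $\sigma$ by an optimal plan for $M(\mu,\sigma_1)$. Let $\tilde Q$ be the quantile function of $\ell$ under $\mu-\eta$, indexed by $(b,1)$. Then $X_1=M(\eta,\sigma)+L\int_b^1\varphi\tilde Q$. We have $\tilde Q\le Q$ because $\mu-\eta\le\mu$. Using $\varphi\ge1$, we obtain
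\[
0\le E_L\le M(\eta,\sigma)-M(\mu^b,\sigma)-L\int(\ell-Q(b))\,d(\eta-\mu^b).
\]
The measure $(\ell-Q(b))(\eta-\mu^b)$ is nonnegative. Hence $E_L\le2r$, and the last integral is at most $2r/L$. Any weak limit of $\eta$ as $L\to\infty$ is dominated by $\mu$, has mass $b$, and makes this integral zero. It therefore agrees with $\mu$ on $\{\ell<Q(b)\}$ and vanishes on $\{\ell>Q(b)\}$. For regular $\mu$ it equals $\mu^b$, by Lemma~\ref{lem:regular}(b). Continuity of $M$ proves~\eqref{eq:defect}.

We also need the crude bound
\begin{equation}\label{eq:lip}
0\le X_{\beta'}-X_\beta\le CL(\beta'-\beta)\qquad(\beta<\beta').
\end{equation}
To prove it, multiply an optimal plan for $(\mu^{\beta'},\sigma_{\beta'})$ by the densities $d\mu^\beta/d\mu^{\beta'}(x)$ and $d\sigma_\beta/d\sigma_{\beta'}(y)$. This removes mass at most $2(\beta'-\beta)$. The result can be completed to a plan for $(\mu^\beta,\sigma_\beta)$ by adding mass at most $\beta'-\beta$. Throughout, $|\ip xy|\le CL$.

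\medskip\noindent\emph{Step 2: where $X_\beta$ increases, it is nearly $\ff_\beta$-measurable.}
For $b\le\beta<\beta'<1$, put
\[
A=L\int_{\beta'}^1\varphi Q+LQ(\beta')\int_b^{\beta'}\varphi,\qquad V=X_\beta-A,\qquad V'=X_{\beta'}-A.
\]
The function $A$ is $\ff_{\beta'}$-measurable, and $|A|\le CL$. We claim that
\begin{equation}\label{eq:flat}
X_{\beta'}>X_\beta\quad\Longrightarrow\quad |V|+|V'|\le C\big(1+L(Q(\beta')-Q(\beta))\big).
\end{equation}

Let $\pi$ be optimal for $(\mu^{\beta'},\sigma_{\beta'})$, and let $\eta$ now be the part that it sends to $\sigma$. Suppose first that $\eta$ is concentrated on $\{\ell<Q(\beta)\}$. Then $\eta\le\mu^\beta$. The remaining mass can be matched monotonically to the line part, with $\mu^{\beta'}-\mu^\beta$ going to $\sigma_{\beta'}-\sigma_\beta$. This gives $X_{\beta'}=X_\beta$.

Thus, if $X_{\beta'}>X_\beta$, the plan sends some $x$ with $\ell(x)\ge Q(\beta)$ to an atom $y$ of $\sigma$. Suppose that it sends $x'$ to an atom $y'=|y'|e$ of the line part. Monotonicity~\eqref{eq:mono} gives $\ip{x'-x}{y'-y}\ge0$, so
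\[
|y'|(\ell(x')-\ell(x))\ge\ip{x'-x}{y}\ge-2r.
\]
Since $\ell(x')\le Q(\beta')$, it follows that
\[
-2r-CL(Q(\beta')-Q(\beta))\le|y'|(\ell(x')-Q(\beta'))\le0.
\]
Now $V'$ is the $\pi$-integral of the middle expression over the line part, plus the contribution of $\sigma$, which is at most $r$ in absolute value. Also $|V'-V|\le E_L\le2r$. This proves~\eqref{eq:flat}.

\medskip\noindent\emph{Step 3: cancellation.}
Divide $[b,1]$ into $J$ equal intervals. For any of them, $[\beta,\beta']$, other than the last, write
\[
X_{\beta'}^k-X_\beta^k=\sum_{i=1}^k\binom kiA^{k-i}\big((V')^i-V^i\big).
\]
The function $A^{k-i}(V')^i$ is a polynomial of degree $i$ in $M(\mu^{\beta'},\sigma_{\beta'})$ with bounded $\ff_{\beta'}$-measurable coefficients. Likewise, $A^{k-i}V^i$ is a polynomial of degree $i$ in $M(\mu^\beta,\sigma_\beta)$ with bounded $\ff_\beta$-measurable coefficients. By the induction hypothesis, $\rho$ annihilates every term with $i<l$. The remaining terms are bounded in absolute value by
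\begin{equation}\label{eq:rest}
C\sum_{i=\max(l,1)}^kL^{k-i}(|V|+|V'|)^{i-1}(X_{\beta'}-X_\beta).
\end{equation}

Fix $\mu$ and sum~\eqref{eq:rest} over the intervals. By~\eqref{eq:flat} and $k-i\le j$, those with $L(Q(\beta')-Q(\beta))\le1$ contribute at most $CL^jE_L(\mu)$ in total. There are at most $2L$ others, because $Q$ is monotone with values in $[-1,1]$. Each of these contributes at most $CL^k/J$, by~\eqref{eq:lip} and $|V|+|V'|\le CL$. The increment of $X_\beta^k$ on the last interval is also at most $CL^k/J$ in absolute value. Consequently,
\[
\Big|\int(X_1^k-X_b^k)\,d\rho\Big|\le CL^j\int E_L\,d|\rho|+\frac{CL^{k+1}}J.
\]
Let $J\to\infty$. By~\eqref{eq:defect} and dominated convergence, $\int X_b^k\,d\rho=o(L^j)$ as $L\to\infty$.

On the other hand, expand $X_b^k=(M(\mu^b,\sigma)+L\int_b^1\varphi Q)^k$. The terms of degree less than $l$ in $M(\mu^b,\sigma)$ are annihilated by the induction hypothesis, so
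\[
\int X_b^k\,d\rho=\binom klL^j\int M(\mu^b,\sigma)^l\Big(\int_b^1\varphi Q\Big)^jd\rho+O(L^{j-1}).
\]
Dividing by $L^j$ proves~\eqref{eq:goal}.
\end{proof}

\subsection{Random cuts recover the measure}

\begin{Lemma}\label{lem:zero}
The only invisible measure is zero.
\end{Lemma}

\begin{proof}
Let $e_1,\dots,e_{J-1}$ be independent and uniform on $[-1,1]^d$. Starting from $\mu_0=\mu$, let $\mu_i$ be the lower part of $\mu_{i-1}$ in the direction $e_i$, of mass $1-i/J$. Let $q_i$ be the quantile of $\ip x{e_i}$ at which this cut is made.

Let $\rho$ be invisible. For almost every choice of directions, $|\rho|$-almost every $\mu$ is regular for all of them, and then so is every $\mu_i$. Fix such a choice. Since $M(\mu^b/b,\nu)=M(\mu^b,b\nu)/b$, Lemma~\ref{lem:cut} says that the image of $F\rho$ under $\mu\mapsto\mu^b/b$ is invisible for bounded $\ff_b$-measurable $F$. Apply this successively to the normalized directions. For bounded Borel $f_1,f_2,\dots$, we find that the image of $f_1(q_1)\cdots f_i(q_i)\rho$ under $\mu\mapsto\mu_i/(1-i/J)$ is invisible. In particular its total mass is zero. Hence
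\begin{equation}\label{eq:records}
\rho\text{ annihilates every bounded Borel function of }(q_1,\dots,q_{J-1}).
\end{equation}

These numbers nearly determine $\mu$. Put $K_0=B$ and
\[
K_i=K_{i-1}\cap\{\ip x{e_i}\le q_i\},\qquad \Gamma_i=K_{i-1}\cap\{\ip x{e_i}\ge q_i\}.
\]
The measure $\mu_i$ is supported in $K_i$, and the removed mass $\mu_{i-1}-\mu_i$ is supported in the cap $\Gamma_i$. Let $\hat\mu$ put mass $1/J$ at the point of least norm of each cap, and mass $1/J$ at the origin. Then $\hat\mu$ is a Borel function of the $q_i$, and
\begin{equation}\label{eq:recover}
W_1(\mu,\hat\mu)\le\frac1J+\frac1J\sum_{i=1}^{J-1}\diam\Gamma_i.
\end{equation}

Let $H_K(e)=\max_{x\in K}\ip xe$, and fix $\delta\in(0,1)$. Call cut $i$ \emph{deep} if $H_{K_{i-1}}(e_i)-q_i>\delta$. For each deep cut choose $x_i\in K_{i-1}$ attaining $H_{K_{i-1}}(e_i)$. Every later chosen point lies in $K_i$, so its distance from $x_i$ exceeds $\delta/\sqrt d$. Comparing volumes shows that there are at most $(1+2\sqrt d/\delta)^d$ deep cuts.

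For the other cuts, consider a nonempty compact convex set $K\subseteq B$ and its cap $\{x\in K:\ip xe\ge H_K(e)-\delta\}$. If $x,x'$ belong to this cap and $v$ is a coordinate vector, then for $s>0$,
\[
s\ip{x-x'}v\le H_K(e+sv)+H_K(e-sv)-2H_K(e)+2\delta.
\]
Average the second difference over the coordinate of $e$ along $v$, uniformly on $[-1,1]$. The integral telescopes to two integrals of first differences over intervals of length $s$. Since $H_K$ is $1$-Lipschitz, the average is at most $s^2$. Taking $s=\sqrt\delta$ and summing over the coordinates, we see that the expected diameter of the cap is at most $3d\sqrt\delta$.

For fixed $\mu$, the set $K_{i-1}$ is independent of $e_i$. The expectation of the right side of~\eqref{eq:recover} is therefore at most
\[
\varepsilon_{J,\delta}=3d\sqrt\delta+\frac{1+2(1+2\sqrt d/\delta)^d}{J},
\]
uniformly in $\mu$. If $F$ is $1$-Lipschitz for $W_1$, then $\int F(\hat\mu)\,d\rho=0$ by~\eqref{eq:records}. Averaging over the directions gives $|\int F\,d\rho|\le\|\rho\|\varepsilon_{J,\delta}$. Let $J\to\infty$ and then $\delta\to0$. Lipschitz functions are dense in $C(\pp(B))$, so $\rho=0$.
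\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
After a translation and a rescaling, which only changes $\lambda$, we may assume $0\in U$ and $\Omega\subseteq B$. Let $\rho$ be a signed measure on $\pp(\Omega)$ that annihilates $\hh$. For a finitely supported probability measure $\nu$ on $\R^d$, let $\nu^{(s)}$ be its image under $y\mapsto sy$, $s>0$. Then $M(\mu,\nu^{(s)})=sM(\mu,\nu)$.

(a) For small $s$, the measure $\nu^{(s)}$ is a landmark, and
\[
W_2^2(\mu,\nu^{(s)})=\int|x|^2d\mu+s^2\int|y|^2d\nu-2sM(\mu,\nu).
\]
Thus $\rho'=\exp(-\lambda\int|x|^2d\mu)\,\rho$ annihilates $e^{2\lambda sM(\cdot,\nu)}$ for all small $s>0$. Expanding in powers of $s$ shows that $\rho'$ is invisible. By Lemma~\ref{lem:zero}, $\rho'=0$, so $\rho=0$.

(b) For $v\in B$ and $L\ge1$, choose $y_L(v)\in\R^{d+1}$ of norm $L$ whose first $d$ coordinates are $L^{2-p}v/p$. Uniformly over $x,v\in B$,
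\[
|x-y_L(v)|^p=L^p\Big(1-\frac{2\ip xv}{pL^p}+\frac{|x|^2}{L^2}\Big)^{p/2}
=L^p-\ip xv+O(L^{p-2}+L^{-p}).
\]
For small $s$, the measure $\nu^{(s)}$ is supported in $B$. Let $\nu_L$ be its image under $y_L$. Then $e^{\lambda L^p}\Phi_{\nu_L}\to e^{\lambda sM(\cdot,\nu)}$ uniformly as $L\to\infty$. As in (a), $\rho$ is invisible, and so it is zero.
\end{proof}

\section{Uniform density: other costs}\label{sec:classes}

We return to the construction of Section~\ref{sec:prob} to prove Theorem~\ref{th:classes}. It is enough to verify the following property for almost every direction $e$.
\begin{quote}
$(*)$ For almost every $\alpha$ and each sufficiently small $w$, there is $t_0>0$ such that every $\mu\in\kk$ is additive for all $t<t_0$.
\end{quote}
Indeed, let $\rho$ be a signed measure on $\kk$ that annihilates $\hh$. Choose $e$ such that $(*)$ holds and $|\rho|$-almost every $\mu$ is regular. By Lemma~\ref{lem:limit} and dominated convergence, $\rho$ annihilates $G_{\alpha,w}$. Letting $w\to0$ and using Fubini's theorem, we find that it annihilates $G_\alpha$ for almost every $\alpha$. Lemma~\ref{lem:complete} gives $\rho=0$.

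\subsection{Densities}

\begin{proof}[Proof of Theorem~\ref{th:classes}(a)]
For almost every $e$ the atomless reference measure is regular, so it gives no mass to any level set of $\ell$. The same then holds for every $\mu\in\kk$.

We claim that $\inf_{\mu\in\kk}(Q(a')-Q(a))>0$ whenever $0<a<a'<1$. Otherwise there is a weakly convergent sequence in $\kk$ for which the intervals $[Q(a),Q(a')]$ shrink to a point $q$. The preimage of each interval under $\ell$ has mass at least $a'-a$. By the portmanteau theorem, the limit gives at least this mass to $\{\ell=q\}$, a contradiction. Hence, for small $t$, all interior buffers are wide for all $\mu\in\kk$. Lemma~\ref{lem:add}(a) gives $(*)$.
\end{proof}

\subsection{Histograms}

\begin{proof}[Proof of Theorem~\ref{th:classes}(b)]
For almost every $e$, the function $\ell$ is injective on $\Omega$. Once $C_1t$ is less than the smallest gap between its values, the bound in~\eqref{eq:tv} is zero for every $\mu$. Cell $i$ then receives exactly $\mu^{a_{i+1}}-\mu^{a_i}$, for every $s$. This gives $(*)$.
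\end{proof}

\subsection{Point clouds}

\begin{proof}[Proof of Theorem~\ref{th:classes}(c)]
Put $\alpha_0=0$, $\alpha_{m+1}=1$ and $\nu_*=\sum_{j=0}^m(\alpha_{j+1}-\alpha_j)\delta_{z_{4j}}$. For almost every $\alpha$ there is $\gamma\in(0,1/N]$ such that every nonempty proper subsum of these weights is at distance at least $\gamma$ from $N^{-1}\mathbb Z$. Take $w$ with $3mw<\gamma$.

Let $\mu=N^{-1}\sum_k\delta_{x_k}$, treating repeated points as distinct sources. An extreme optimal plan from $\mu$ to $\nu_*$ is supported on a forest in the bipartite graph of sources and buffers. The forest is connected, since otherwise the mass of a component would be both a proper subsum and a multiple of $1/N$. Deleting an edge shows that the positive flow along it is the absolute difference between a subsum and a multiple of $1/N$. Every edge therefore carries mass at least $\gamma$.

By linear programming duality there are numbers $\phi_k$ such that $\psi(y)=\min_k(c(x_k,y)-\phi_k)$ satisfies $\phi_k+\psi(y)=c(x_k,y)$ on all edges of this tree. Serve each guard or probe atom $y$ of $\nu_s$ from a source that attains the minimum in $\psi(y)$. The remaining supplies, and the demands of the buffers, are each smaller than before by $3mw$ in total. The flow on the tree that matches them differs from the old flow by at most $3mw$ on each edge, so it is still positive.

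We have found a plan from $\mu$ to $\nu_s$ on whose support the dual constraints are equalities. Thus $T(\mu,\nu_s)=N^{-1}\sum_k\phi_k+\int\psi\,d\nu_s$, which is additive in $s$. This gives $(*)$.
\end{proof}

\section{Landmarks of bounded size are not enough}\label{sec:neg}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
Write the segment as $\{x_0+\tau v:0\le\tau\le1\}$. Let $\xi$ equal $-1$ with probability $2/3$ and $2$ with probability $1/3$. For $J\ge D_0$ and $s\in\{-1,1\}^J$, let $\mu_s$ be the law of $x_0+\tau v$, where
\[
\tau=\frac{I-1/2}{J}+\frac{s_I\xi}{5J}
\]
and $I$ is uniform on $\{1,\dots,J\}$, independently of $\xi$. These $2^J$ measures are distinct. Draw $s$ uniformly and give $\mu_s$ the label $\prod_js_j$. Then $R^*=0$.

Let $Q_s$ be the quantile function of $\tau$. On the block $((j-1)/J,j/J)$ it depends only on $s_j$. Since $\E\xi=0$, the integrals of $Q_s$ and $Q_s^2$ over this block do not depend on $s$. If $Q_\nu$ is the quantile function of $\ip v{y-x_0}$ under $\nu$, then
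\[
W_2^2(\mu_s,\nu)=\int|y-x_0|^2d\nu+|v|^2\int_0^1Q_s^2-2\int_0^1Q_sQ_\nu.
\]
If $\nu$ has at most $D_0$ atoms, then $Q_\nu$ is constant on all but at most $D_0-1$ blocks. Hence $\psi(W_2(\mu_s,\nu))$ depends on at most $D_0-1$ coordinates of $s$. For every $f$ in the statement, $f(\mu_s)$ is therefore a polynomial in $s$ of degree at most $D_0-1$.

We finish with the argument of~\cite{ABFR}. Adding a small positive constant, we may assume that this polynomial has no zero on the cube. Put $r=\lfloor(J-D_0)/2\rfloor$. Suppose that $f$ misclassifies fewer than $\sum_{i\le r}\binom Ji$ points. Then some nonzero multilinear polynomial $V$ of degree at most $r$ vanishes at all of them, and
\[
\sum_sf(\mu_s)V(s)^2\prod_js_j>0.
\]
But $f(\mu_s)V(s)^2$ has degree less than $J$, so the sum is zero. We conclude that $R(f)\ge2^{-J}\sum_{i\le r}\binom Ji$, which tends to $1/2$ as $J\to\infty$.

If $p=2$ and $D\le D_0$, the outputs of both rules lie in the stated closure. Together with Corollary~\ref{cor:cons}, this proves the last assertion.
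\end{proof}

\section{Conclusion and open problems}

The failure of positive definiteness does not limit what exponential Wasserstein features can learn. At every fixed bandwidth they yield a universally consistent classifier on $\pp(\Omega)$, and for the quadratic cost they approximate every continuous function uniformly. The landmarks may lie in a very small region, but in general their number of atoms must be allowed to grow.

Our proofs leave the following questions open.
\begin{itemize}
\item Is $\hh$ uniformly dense on all of $\pp(\Omega)$ for every twisted cost? Lemma~\ref{lem:cut} uses the homogeneity of the maximal correlation.
\item For $p=1$ and a domain with interior, can the extra coordinate of the landmarks be removed?
\item Does Theorem~\ref{th:uniform}(a) extend to $W_2$-compact families of measures with unbounded support? Step~2 of Lemma~\ref{lem:cut} uses boundedness.
\item How many landmarks, and how many atoms in each, are needed to approximate a Lipschitz function of $\mu$ within $\varepsilon$? Our results give no rates.
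\end{itemize}

\end{document}
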